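# Two Invariants for TAID: A Short Proof of Non-Collapse in Interpolated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized model that is repeatedly fitted to its own predictions eventually collapses to zero. Shing et al. (2025) showed, in a regression model, that Temporally Adaptive Interpolated Distillation (TAID) avoids collapse in an early and a late range of steps, and at every step when the teacher is strong enough. Their proof unrolls a matrix recursion, linearizes a nonlinear scalar recursion, and estimates a ratio of logarithms. We replace it with two short inductions: the student's distance from the teacher grows by at most one fitting error per step, and its coordinates in an eigenbasis never change sign. This proves the full theorem, and removes the condition number, the auxiliary parameter, and the asymptotic term from its statement.

## 1 Introduction

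**Repeated distillation can erase the signal.** In self-distillation, each model is trained on the predictions of the previous one. Mobahi et al. (2020) studied this process for regularized regression with a fixed loss tolerance. Each round shrinks the predictions, until the zero function fits them well enough and the student *collapses*.

**Mixing in the teacher provably helps.** TAID (Shing et al., 2025) trains the student on a mixture of its own output and the teacher's, with a growing weight on the teacher. Its main theoretical guarantee (their Theorem B.1 and Corollary B.1.1, summarized in their Theorem 4.1) excludes collapse when the teacher's signal is large enough. Most of the proof concerns the early steps, where the teacher has little weight. It tracks the factor by which each fit shrinks its target, and this factor depends nonlinearly on the target.

**The loss constraint already controls the early steps.** We track the distance to the teacher instead. Mixing cannot increase this distance. Fitting increases it by at most the tolerance, because the fitted model satisfies the loss constraint. No nonlinear recursion arises.

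This note makes two contributions:

- We give a short proof of the non-collapse theorem and its corollary, in a stronger and non-asymptotic form (Section 3).
- We show that the resulting requirement on the teacher's signal has the optimal order in the number of steps (Appendix A). The main proof does not use this.

## 2 Preliminaries

**Problem setting.** Given inputs $\mathbf x_1,\dots,\mathbf x_N$, labels $\mathbf y\in\mathbb R^N$, and a tolerance $\epsilon>0$, the student solves

$$
\min_f R(f)\quad\text{s.t.}\quad \frac1N\sum_{i=1}^N\bigl(f(\mathbf x_i)-y_i\bigr)^2\le\epsilon. \tag{1}
$$

Here $R(f)=\iint u(\mathbf x,\mathbf x')f(\mathbf x)f(\mathbf x')\,d\mathbf x\,d\mathbf x'$ for a symmetric kernel $u$, and $R(f)>0$ unless $f=0$. Put $\delta:=\sqrt{N\epsilon}$. For the prediction vector $\mathbf f:=(f(\mathbf x_i))_{i=1}^N$, the constraint reads $\|\mathbf f-\mathbf y\|\le\delta$ in the Euclidean norm.

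**Collapse.** If $\|\mathbf y\|\le\delta$, then $f=0$ is feasible and therefore solves (1). If $\|\mathbf y\|>\delta$, the zero prediction vector is infeasible. Thus the solution collapses exactly when $\|\mathbf y\|\le\delta$.

**The fitted predictions.** Let $g$ be the Green function of the integral operator with kernel $u$, and let $\mathbf G_{ij}:=g(\mathbf x_i,\mathbf x_j)/N$. In this framework $\mathbf G$ is symmetric positive definite. Write $d_{\min}$ and $d_{\max}$ for its extreme eigenvalues, and $\kappa:=d_{\max}/d_{\min}$. For $\|\mathbf y\|>\delta$, Mobahi et al. (2020, Section 2) show that the solution of (1) has

$$
\mathbf f=\mathbf G(\lambda\mathbf I+\mathbf G)^{-1}\mathbf y,\qquad \lambda=\frac{\alpha\delta}{\|\mathbf y\|-\delta},
$$

where $\alpha\in[d_{\min},d_{\max}]$ is such that $\|\mathbf f-\mathbf y\|=\delta$. As in Shing et al. (2025), this formula serves to define the procedure under study. We use no other outside result.

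## 3 Theoretical analysis

**Theorem 3.1 (Non-collapse, informally).** *If the teacher's labels have root mean square at least $(1+\sqrt T)\sqrt\epsilon$, then none of the $T$ steps of TAID collapses, whatever the kernel.*

### 3.1 Analysis model

We study Algorithm 2 of Shing et al. (2025). The teacher's labels $\mathbf y_0$ satisfy $\|\mathbf y_0\|>\delta$. Step $t\in\{0,\dots,T-1\}$ first *mixes*,

$$
\tilde{\mathbf y}_t:=\Bigl(1-\frac tT\Bigr)\mathbf y_t+\frac tT\,\mathbf y_0,\qquad r_t:=\frac{\|\tilde{\mathbf y}_t\|}{\delta}, \tag{2}
$$

and then *fits*, by solving (1) with labels $\tilde{\mathbf y}_t$:

$$
\mathbf y_{t+1}:=
\begin{cases}
\mathbf G(\lambda_t\mathbf I+\mathbf G)^{-1}\tilde{\mathbf y}_t,\quad \lambda_t:=\dfrac{\alpha_t}{r_t-1}, & \text{if } r_t>1,\\[1ex]
\mathbf 0, & \text{if } r_t\le1.
\end{cases} \tag{3}
$$

In particular $r_0=\|\mathbf y_0\|/\delta>1$, and step $t$ collapses exactly when $r_t\le1$. We include the second case of (3) so that the run remains defined after a collapse.

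The *exact* procedure chooses $\alpha_t$ as in Section 2, so that (3) solves (1). The original proof uses only the range of $\alpha_t$. To lose no generality, we also treat the *relaxed* procedure, in which each $\alpha_t\in[d_{\min},d_{\max}]$ is arbitrary. Set

$$
\rho:=1\ \text{ for the exact procedure},\qquad \rho:=\kappa\ \text{ for the relaxed procedure}.
$$

### 3.2 Formal theoretical statement

**Theorem 3.2.** *For every $t\in\{0,\dots,T-1\}$,*

$$
r_t\ \ge\ \max\Bigl\{\,r_0-\rho t,\ \ \frac tT\,r_0\Bigr\}.
$$

*Hence step $t$ does not collapse if*

$$
t<\frac{r_0-1}{\rho}\qquad\text{or}\qquad \frac{T}{r_0}<t. \tag{4}
$$

For the exact procedure, the early range is simply $t<r_0-1$. The original theorem and corollary follow by comparing ranges.

**Corollary 3.2.1 (Shing et al., 2025, Theorem B.1).** *Fix $\gamma\in[0,1]$. Step $t$ does not collapse if*

$$
t<\min\Bigl\{\frac{r_0-\gamma}{\gamma+\kappa}+o(1),\ \frac{\gamma}{r_0}T\Bigr\}\qquad\text{or}\qquad\frac{T}{r_0}<t, \tag{5}
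$$

*where $o(1)$ refers to $r_0\to\infty$ with $\gamma$ and $\kappa$ fixed. This holds for all $r_0>1$ with an explicit $o(1)$ term, and for all sufficiently large $r_0$ with any prescribed one.*

**Corollary 3.2.2.** *No step collapses if*

$$
\|\mathbf y_0\|>\frac{1+\sqrt{1+4\rho T}}{2}\,\sqrt{N\epsilon}.
$$

Corollary B.1.1 of Shing et al. (2025) has $1+\kappa$ in place of $\rho$, inside an $\Omega(\cdot)$. Since $\rho<1+\kappa$, it follows with implied constant one. The case $\rho=1$ gives Theorem 3.1, because $\frac12(1+\sqrt{1+4T})<1+\sqrt T$.

### 3.3 Proof

*Proof of Theorem 3.2.*

**The student drifts slowly.** Each fit satisfies

$$
\|\mathbf y_{t+1}-\tilde{\mathbf y}_t\|\le\rho\delta .
$$

For an exact or a collapsed step, this follows from the constraint in (1). For a relaxed step with $r_t>1$, it follows from (3) and $d_{\min}\le\alpha_t\le d_{\max}$:

$$
\|\mathbf y_{t+1}-\tilde{\mathbf y}_t\|
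=\|\lambda_t(\lambda_t\mathbf I+\mathbf G)^{-1}\tilde{\mathbf y}_t\|
\le\frac{\lambda_t\,r_t\delta}{\lambda_t+d_{\min}}
=\frac{\alpha_t\,r_t\delta}{\alpha_t+(r_t-1)d_{\min}}
\le\kappa\delta .
$$

Mixing does not increase the distance to $\mathbf y_0$, because $\tilde{\mathbf y}_t-\mathbf y_0=(1-t/T)(\mathbf y_t-\mathbf y_0)$. The run starts at $\mathbf y_0$ and reaches $\tilde{\mathbf y}_t$ after $t$ fits, so $\|\tilde{\mathbf y}_t-\mathbf y_0\|\le t\rho\delta$. By the triangle inequality, $r_t\ge r_0-\rho t$.

**The student keeps its signs.** Take an orthonormal eigenbasis of $\mathbf G$, with signs chosen so that $\mathbf y_0$ has nonnegative coordinates. Mixing takes a convex combination with $\mathbf y_0$, and fitting multiplies each coordinate by a nonnegative number. By induction, every $\mathbf y_t$ has nonnegative coordinates. Then (2) gives $\tilde{\mathbf y}_t\ge(t/T)\,\mathbf y_0\ge\mathbf 0$ coordinatewise, so $r_t\ge(t/T)\,r_0$.

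Either condition in (4) now gives $r_t>1$. ∎

*Proof of Corollary 3.2.1.* The late ranges in (4) and (5) coincide, and the early range in (5) is empty if $\gamma=0$. Let $\gamma>0$. Since $\rho\le\kappa$, condition (4) covers all $t<(r_0-1)/\kappa$. The margin

$$
\Delta:=\frac{r_0-1}{\kappa}-\frac{r_0-\gamma}{\gamma+\kappa}=\frac{\gamma(r_0-1)-\kappa(1-\gamma)}{\kappa(\gamma+\kappa)}
$$

tends to $+\infty$ with $r_0$, so it eventually exceeds any prescribed $o(1)$ term. The explicit term $\min\{0,\Delta\}$ is valid for every $r_0>1$ and vanishes for large $r_0$. ∎

*Proof of Corollary 3.2.2.* The hypothesis gives $r_0(r_0-1)>\rho T$, that is, $T/r_0<(r_0-1)/\rho$. Every $t$ therefore satisfies (4). ∎

## 4 Related works

**Collapse in regression models.** The framework and the collapse criterion are due to Mobahi et al. (2020), whose Proposition 4 guarantees $(r_0-1)/\kappa$ rounds of self-distillation. Shing et al. (2025) adapted that analysis to TAID, and theirs is the only earlier proof of Corollary 3.2.1 that we know. The late bound $r_t\ge tr_0/T$ is theirs, as is the idea of deriving it from nonnegative spectral factors. For that half, we only replace an explicit expansion by an induction. Our argument for the early range is different from theirs (see Appendix B).

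**Anchoring to the original labels.** Borup and Andersen (2021) study kernel ridge self-distillation with the original labels mixed into each target. For a fixed ridge parameter, they give a one-step recursion for the spectral coefficients and show that these lie in $[0,1]$. Our sign invariant is the same observation, applied to a ridge parameter that varies with the target.

**Accumulation of fitting errors.** Summing the errors of an inexact nonexpansive iteration by the triangle inequality is a standard technique. In distillation, Xie et al. (2026, Theorem 4.4) give a bound of this kind on the $L_1$ distance to the teacher under a constant mixing weight. Flouro and Chadwick (2026) give a related contraction principle for anchored recursive distillation. Our observation is that the constraint in (1) supplies the per-step error bound, so this technique replaces the whole early-phase analysis of TAID.

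## 5 Conclusion

The non-collapse theorem for TAID follows from two invariants. In the early steps, the student has not had time to move far from the teacher. In the late steps, the teacher's share of the target exceeds the tolerance, and the student's share cannot cancel it. Like the original theorem, these results concern the regression model and make no claim about training language models with the KL objective.

## Appendix A: Tightness of the bounds

Run the exact procedure with $\mathbf y_0$ an eigenvector of $\mathbf G$. All iterates are then nonnegative multiples of $\mathbf y_0$, and a non-collapsed fit shortens its target by exactly $\delta$. If $t\ge1$ and no step before $t$ collapses, then

$$
r_t=\Bigl(1-\frac tT\Bigr)(r_{t-1}-1)+\frac tT r_0\le r_{t-1}-1+\frac tT r_0 .
$$

Summing gives

$$
r_t\le r_0-t+\frac{t(t+1)}{2T}\,r_0. \tag{6}
$$

**The order $\sqrt T$ is necessary.** Suppose $1<r_0\le\sqrt{T/3}$, and take the integer $t$ with $2r_0-1\le t<2r_0$. Then $t<T$ and $t(t+1)<6r_0^2\le2T$. If no earlier step collapses, (6) gives $r_t\le2r_0-t\le1$. Some step therefore collapses, so Corollary 3.2.2 with $\rho=1$ is optimal up to a constant factor for every $\mathbf G$.

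**The parameter $\gamma$ must be fixed in (5).** Take $\mathbf G=\mathbf I$, $r_0=n+\frac12$ for an integer $n\ge1$, $\gamma=r_0^{-2}$, and $T\ge r_0^4$. No step before $n$ collapses, by Theorem 3.2, and step $n$ does, by (6). Yet $n<\gamma T/r_0$, and $(r_0-\gamma)/(\gamma+1)-n\to\frac12$ as $n\to\infty$. Thus (5) cannot hold with an $o(1)$ term uniform in $\gamma$.

## Appendix B: Detailed comparison with the original proof

**Early steps.** Shing et al. (2025) bound the smallest singular value of the fitting map and charge a loss of $\gamma$ for mixing, which requires $t\le\gamma T/r_0$. This yields a nonlinear recursive inequality for $r_t$. They linearize it using an inequality of Mobahi et al. (2020), unroll it, solve for the critical step as a ratio of logarithms, and expand that ratio for large $r_0$.

In Section 3.3, the bound $\|\tilde{\mathbf y}_t-\mathbf y_0\|\le t\rho\delta$ replaces all of these steps. Mixing costs nothing when measured by the distance to the teacher, so $\gamma$ never appears. The same bound holds for any mixing weights in $[0,1]$, including the zero weights of self-distillation. Both procedures thus receive the early guarantee $t<r_0-1$ under exact fitting, which removes the constant-factor gap between their previous guarantees.

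**Late steps.** The original proof writes $\tilde{\mathbf y}_t$ as a sum of matrix products with factorial coefficients applied to $\mathbf y_0$, and bounds the smallest singular value of that sum. Only the signs of the terms matter, and the induction in Section 3.3 obtains them without the expansion. It also applies unchanged when an earlier step has collapsed.
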